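# UNIVERSAL PREDICTION OF BINARY SEQUENCES IN NOISE WITH MEMORY

Claude

*Autonomous unpublished manuscript*

Let a binary sequence be observed through a channel that adds to it, modulo 2, a finite-state (hidden Markov) noise of known law. We determine exactly when the clean sequence can be predicted universally. Call a parity check of the noise *symmetric* if its values along some arithmetic progression have the same joint law as their complements. It is shown that a universal predictor exists, for stationary ergodic sources or, equivalently, for individual sequences, if and only if no symmetric check becomes biased when its last bit is deleted. Invertibility of the block channel matrices, on which earlier constructions rest, is not necessary. It is instead the exact condition for a polynomial rate. Under absolute loss, the minimax regret against the Markov predictors of a given order is of order $n^{-1/2}$, or tends to zero no faster than $(\log n)^{-1/2}$, or stays bounded away from zero. The middle case has no memoryless counterpart. In it, a two-state Markov noise has rate exactly $(\log n)^{-1/2}$, and arbitrarily slow rates also occur. It is further shown that the existence of a universal predictor is algorithmically undecidable.

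*Key words and phrases.* Prediction with noise, universal prediction, channels with memory, hidden Markov processes, identifiability, minimax regret, Skolem–Mahler–Lech theorem.

**1. Introduction.** Let $\mathbf X=\{X_t\}$ be a binary sequence, and let $\mathbf Y=\{Y_t\}$ be obtained by flipping some of its symbols according to an independent stationary noise process $\mathbf N$. A predictor guesses $X_t$ from $Y_1,\dots,Y_{t-1}$ and is judged against the clean symbol, which it never sees. It knows the law $Q$ of the noise and nothing about the source. It is universal if, in the long run, it does as well as the Bayes predictor of every stationary ergodic source. For which $Q$ is this possible?

Weissman and Merhav [13] formulated this problem for arbitrary stationary ergodic noise and, building on [12, 14], constructed universal predictors for memoryless noise. Their method is to invert the channel, which gives an unbiased estimate of the unobserved loss. The same idea underlies the universal denoiser of [15]. Zhang and Weissman [16] carried it over to additive noise with memory by inverting the channel matrix of a whole block; see also [6]. Moon and Weissman [7] treated filtering in hidden Markov noise under additional assumptions. These are all sufficient conditions, and van Handel [11] has pointed to the question of what universality actually requires. Related work on unknown channels adopts a minimax criterion [5] or characterizes consistency over a countable family of models [4].

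Without memory, inversion settles the matter, since a binary symmetric channel (BSC) is either invertible or useless. With memory, the block matrices may be singular although errors are very rare. Unbiased estimation from a block then fails, and it is unclear whether anything can replace it.

The main contribution of this work is a necessary and sufficient condition for universal prediction in additive finite-state noise, together with a classification of the rates. Three noise processes, each with error probability $1/4$, display the possibilities.

1. Errors are independent. A universal predictor exists, and the per-symbol regret against first-order Markov predictors is of order $n^{-1/2}$.
2. Errors form a Markov chain and are never adjacent. All block matrices of length at least 2 are singular. A universal predictor still exists, but the regret is of order $(\log n)^{-1/2}$.
3. An error occurs whenever a hidden sequence of fair coins shows the pattern 01. Two consecutive noise symbols have the same joint law as in the second example, yet no universal predictor exists.

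The reason is as follows. Each correlation of the source reaches the observer multiplied by the bias of the corresponding parity check of the noise. If that bias is zero, the correlation $z$ cannot be seen directly. However, the memory of the noise may leave a small bias in the product of $p$ distant copies of the check, and then $z^p$ can be seen. For odd $p$ this determines $z$, and we recover it by approximating the $p$th root by a polynomial. The difficulty is that the bias depends on the distances between the copies and may vanish for some of them. The Skolem–Mahler–Lech theorem lets us find arbitrarily large sets of positions on which none of the required biases vanishes. The only alternative is an exact symmetry, and then two sources that call for opposite predictions have the same output.

The passage from loss estimates to predictors follows [12, 13]. The sources in the converse are Riesz products. The classification of rates is similar in spirit to that of partial monitoring games [1], although there the intermediate rates are polynomial.

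The remainder is organized as follows. Section 2 fixes the notation and Section 3 states the main results. Section 4 proves the converse parts and Section 5 the direct parts. Section 6 examines the intermediate rates and establishes undecidability.

**2. Notation conventions.** Binary symbols take the values $\pm1$, so the channel is $Y_t=X_tN_t$ and an error is the event $N_t=-1$. Random elements are denoted by capital letters. We write $x_m^n=(x_m,\dots,x_n)$ and, for finite $A\subset\mathbb Z$,
$$x_A=\prod_{t\in A}x_t,\qquad q(A)=EN_A,$$
with $q(\varnothing)=1$. A function of finitely many signs has the Fourier expansion $\varphi(x)=\sum_A\hat\varphi(A)x_A$. The correlations $EX_A$ determine the law of $\mathbf X$, and
$$EY_A=q(A)\,EX_A. \tag{1}$$
The channel matrix of a block of length $n$ has the eigenvalues $q(A)$, $A\subset\{1,\dots,n\}$.

The following two assumptions hold throughout.

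ASSUMPTION 1. The noise is $N_t=\chi(S_t)$, where $\{S_t\}$ is a stationary, irreducible and aperiodic Markov chain on finitely many states.

Let $M$ be the transition matrix and $\pi$ the stationary law. The quantity $\beta(g)=\max_s\sum_{s'}|M^g(s,s')-\pi(s')|$ decays exponentially in $g$. Every function $\xi$ of $S_{t+g}^\infty$ with $|\xi|\le1$ satisfies
$$\big|E[\xi\mid S_{-\infty}^t]-E\xi\big|\le\beta(g). \tag{2}$$

Predictions lie in $[-1,1]$. We write the loss function as $l(\alpha,x)=u(\alpha)+xv(\alpha)$ and let
$$\Gamma(z)=\min_{\alpha}\{u(\alpha)+zv(\alpha)\}$$
be the least expected loss for a sign with mean $z$. This function is concave.

ASSUMPTION 2. The loss is continuous and convex in $\alpha$, and $\Gamma$ is not affine on any neighborhood of $0$.

This covers the squared loss, the Hellinger loss and the *absolute loss* $l(\alpha,x)=(1-\alpha x)/2$.

A predictor $F$ is a sequence of maps $F_t:\{\pm1\}^{t-1}\to[-1,1]$. Its cumulative loss is $L_F(n)=\sum_{t=1}^nl(F_t(Y_1^{t-1}),X_t)$. The class $\mathcal M_k$, $k\ge0$, consists of the Markov rules, which predict $f(Y_{t-k}^{t-1})$ for $t>k$ and $0$ before. The Bayes envelope of a stationary source $P$ is
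$$U(P,Q)=E\,\Gamma\big(E[X_0\mid Y_{-\infty}^{-1}]\big).$$
It is the least achievable long-run expected loss ([13], Theorem 1).

DEFINITION 1. A predictor $F$ is *universal* with respect to $Q$ if, for every stationary ergodic source $P$,
$$\limsup_{n\to\infty}\tfrac1nL_F(n)\le U(P,Q)\qquad\text{a.s.} \tag{3}$$
It is *universal for individual sequences* if, for every deterministic input $\mathbf x$ and every $k$,
$$\limsup_{n\to\infty}\tfrac1n\Big[L_F(n)-\min_{f\in\mathcal M_k}L_f(n)\Big]\le0\qquad\text{a.s.} \tag{4}$$

Unlike [13], we do not restrict the sources by a conditional mixing condition. When that condition holds, Theorem 2 of [13] turns (3) into convergence to $U(P,Q)$.

Rates are measured by the minimax regret
$$R_n(k)=\inf_F\ \max_{x_1^n}\ \max_{f\in\mathcal M_k}\ \tfrac1nE\big[L_F(n)-L_f(n)\big].$$
The letters $c$ and $C$ denote positive constants that do not depend on $n$ or on the input.

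**3. Parity checks and the main results.** A *check* is a nonempty finite set $A\subset\mathbb Z$. Given a spacing $D>\operatorname{diam}A$ and a finite $J\subset\mathbb Z$, let
$$A[J]=\bigcup_{i\in J}(A+iD).$$

DEFINITION 2. A check $A$ is *biased* if $q(A)\ne0$ and *balanced* otherwise. It is *symmetric* if, for some $D>\operatorname{diam}A$, the process $\{N_{A+iD}\}_{i\in\mathbb Z}$ has the same law as its negative. Equivalently,
$$q(A[J])=0\qquad\text{whenever }|J|\text{ is odd}. \tag{5}$$
It is *relevant of order $k$* if $A=B\cup\{0\}$ with $B\subset\{-k,\dots,-1\}$ and $q(B)\neq0$. It is *relevant* if this holds for some $k$.

A symmetric check is balanced. If (5) holds for $D$, it holds for all multiples of $D$.

THEOREM 1. *The following are equivalent.*

(a) *There exists a universal predictor with respect to $Q$.*

(b) *There exists a predictor that is universal for individual sequences.*

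(c) *No relevant check is symmetric.*

In particular, the answer is the same for all loss functions satisfying Assumption 2.

THEOREM 2. *Let $l$ be the absolute loss and fix $k\ge0$. The following hold, with the bounds valid for all large $n$.*

(a) *If all relevant checks of order $k$ are biased, then $c/\sqrt n\le R_n(k)\le C/\sqrt n$.*

(b) *If one of them is balanced and none is symmetric, then $R_n(k)\to0$ and $R_n(k)\ge c/\sqrt{\log n}$.*

(c) *If one of them is symmetric, then $R_n(k)\ge c$.*

Case (a) holds exactly when the block matrix of length $k+1$ is invertible. Indeed, among the balanced checks of diameter at most $k$, one with the fewest elements is a translate of a relevant check. The proofs also show which features of the source survive the channel.

COROLLARY 1. *For a check $A$, the output law determines $EX_A$ for all stationary sources if and only if $A$ is not symmetric. Hence the channel is injective on stationary laws if and only if no check is symmetric.*

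If the errors are conditionally independent given a hidden chain, with probabilities $p_t<1/2$, then $q(A)=E\prod_{t\in A}(1-2p_t)>0$. Such channels, which include the usual Gilbert–Elliott channels, fall under case (a).

If the noise is finitely dependent, distant copies of a check are independent, so every balanced check is symmetric. In the third example of the Introduction, $q(\{-1\})=1/2$ and $q(\{-1,0\})=0$. Thus no universal predictor exists there.

The same can happen with arbitrarily rare errors. Fix $m\ge2$ and draw i.i.d. uniform labels from a large finite ordered set. Mark $t$ if its label exceeds all others at distance less than $m$. The marks have density close to $1/(2m-1)$. Thin them independently to density $1/(2m)$, and place the errors at the remaining marks. An interval of $j\le m$ sites contains at most one error, so its bias is $1-j/m$. The check $\{-m+1,\dots,0\}$ is therefore relevant and symmetric.

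**4. Fundamental limitations on universal prediction.** We begin with the constraint imposed by two models that the observer cannot tell apart.

LEMMA 1. *Consider two stationary pairs $(\mathbf X,\mathbf Y)$ with the same law of $\mathbf Y$. Let $z$ and $z'$ be their conditional means of $X_0$, viewed as functions of $Y_{-\infty}^{-1}$. If one predictor satisfies* (3) *for both pairs, then $\Gamma$ is almost surely affine on the interval between $z$ and $z'$.*

PROOF. Let $z_t,z_t'$ be the two conditional means of $X_t$ given $Y_1^{t-1}$. The two expected losses at time $t$ add up to
$$2E\Big[u(F_t)+\frac{z_t+z_t'}2v(F_t)\Big]\ge2E\,\Gamma\Big(\frac{z_t+z_t'}2\Big).$$
By stationarity and martingale convergence, the right-hand side tends to $2E\Gamma((z+z')/2)$. Since the loss is bounded, (3) and Fatou's lemma give
$$2E\,\Gamma\Big(\frac{z+z'}2\Big)\le E\Gamma(z)+E\Gamma(z').$$
The claim follows from the concavity of $\Gamma$. □

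Given $D>k$ and $\varphi:\{\pm1\}^k\to[-1,1]$, define a *probing source* $\mathbf Z$ as follows. Let $\Theta$ be uniform on $\{0,\dots,D-1\}$, and call the times $t\equiv\Theta\pmod D$ *active*. The symbols at inactive times are i.i.d. fair signs. Given these, the symbols at active times are independent, with means $\varphi(Z_{t-k}^{t-1})$. This source consists of i.i.d. blocks with a uniform shift, so it is stationary and ergodic.

LEMMA 2. *Let $V_t$ and $V_t'$ be $\pm1$-valued functions of the state $S_t$ of a chain as in Assumption 1, independent of $(\mathbf Z,\Theta)$. Put $Y_t=Z_tV_t$ and $X_t=Z_tV_t'$. Then $E[X_0\mid Y_{-\infty}^{-1},\Theta]$ vanishes on $\{\Theta\ne0\}$. On $\{\Theta=0\}$ it is within $\beta(D-k)$ of*
$$\sum_{B\subset\{-k,\dots,-1\}}\hat\varphi(B)\,E[V_0'V_B]\,Y_B. \tag{6}$$

PROOF. If time $0$ is inactive, $Z_0$ is a fair sign independent of the chain and of $Z_{-\infty}^{-1}$.

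Suppose that time $0$ is active. Then $Z_{-D+1}^{-1}$ is uniform and independent of the chain and of $Z_{-\infty}^{-D}$, and hence so is $Y_{-D+1}^{-1}$. Given $Y_{-\infty}^{-1}=y$, $Z_{-\infty}^{-D}$ and $S_{-\infty}^{-D}$, the mean of $X_0$ is therefore
$$E\big[V_0'\,\varphi(y_{-k}V_{-k},\dots,y_{-1}V_{-1})\mid S_{-\infty}^{-D}\big].$$
By (2), this is within $\beta(D-k)$ of the unconditional expectation, which is (6). □

THEOREM 3. *If a relevant check of order $k$ is symmetric, there is no universal predictor. For the absolute loss, $\liminf_nR_n(k)>0$.*

PROOF. Let the check be $A=B\cup\{0\}$. Choose $D>k$ satisfying (5) and $\beta(D-k)\le|q(B)|/2$. Let $P_\pm$ be the probing sources with $\varphi(z)=\pm z_B$. Given $\Theta$, their only nonzero correlations are
$$E[X_{A[J]+\Theta}\mid\Theta]=(\pm1)^{|J|}. \tag{7}$$
These differ only for odd $|J|$. By (1) and (5), $(\mathbf Y,\Theta)$ has the same law under the two sources.

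Apply Lemma 2 with $V=N$ and $V'=1$. The conditional means of $X_0$ given the noisy past are
$$z_\pm=\gamma\,\big(\pm q(B)Y_B+\delta_\pm\big),\qquad|\delta_\pm|\le|q(B)|/2,$$
where $\gamma=\Pr(\Theta=0\mid Y_{-\infty}^{-1})$. Since $E\gamma=1/D$, they have strictly opposite signs with positive probability. Lemma 1 and Assumption 2 exclude a universal predictor.

For the absolute loss, fix $\Theta=0$ and call $E[F_tX_t]$ the *gain* at time $t$. The regret is half the difference of gains. All predictors have zero gain at inactive times. At an active time $t\ge D$, the rule
$$f_\pm(y)=\pm\operatorname{sgn}(q(B))\,y_B \tag{8}$$
gains $|q(B)|$ under $P_\pm$. By Lemma 2, the gain of any single predictor, averaged over the two sources, is at most $|q(B)|/2$. Hence $nR_n(k)\ge\lfloor n/D\rfloor|q(B)|/4$. □

When a check is only balanced, these sources may be distinguishable. They can be kept nearly indistinguishable up to time $n$ by spacing the active times about $\log n$ apart, but this yields a bound of only $1/\log n$. The next proof obtains the sharp order by using groups of active times.

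THEOREM 4. *If a relevant check of order $k$ is balanced, then, for the absolute loss and large $n$, $R_n(k)\ge c/\sqrt{\log n}$.*

PROOF. Let the check be $A=B\cup\{0\}$, and fix $D>k$ with $\beta(D-k)\le|q(B)|/2$. Choose $r$ of order $\log n$ with $\beta(rD)\le n^{-2}$. On $\{\pm1\}^r$ with the uniform measure, put
$$\zeta(w)=r^{-1/2}\sum_{i=1}^rw_i,\qquad\kappa=E|\zeta|\le1,\qquad h_\pm=\frac{|\zeta|\pm\zeta}\kappa.$$
Both $h_+$ and $h_-$ are probability densities.

Divide $\{1,\dots,n\}$ into $m=\lfloor n/(2rD)\rfloor$ frames of length $2rD$ and a remainder. Within a frame, the positions $D,2D,\dots,rD$ are active. All other symbols are i.i.d. fair signs. At the active positions set $X_{iD}=W_iX_{B+iD}$, where $W$ is drawn from $h_\pm$, independently for each frame. This defines two sources $P_\pm$. On the first half of a frame, their only nonzero correlations are $EX_{A[J]}=\hat h_\pm(J)$.

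Gains at inactive times are again zero. Since $EW_i=\pm1/(\kappa\sqrt r)$, the rule (8) gains $|q(B)|\sqrt r/\kappa$ per frame.

Consider now an arbitrary predictor. The observations outside the first halves of the frames are fair signs, independent of all source and noise symbols inside them. The joint law of the noise in the $m$ first halves is within $m\beta(rD)\le1/n$, in $\ell^1$ distance, of the product of its marginals. We may therefore take the frames to be independent, at a cost of at most 1 in the total gain.

The Fourier coefficients of $h_+-h_-$ are supported on singletons, and $q(A)=0$. By (1), the output of a frame has the same law under $P_+$ and $P_-$. Earlier frames thus supply only independent randomization, and we condition on them.

Averaging over the two sources replaces $h_\pm$ in the current frame by $h=|\zeta|/\kappa$. The average gain at the position $t=iD$ is then
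$$\sum_{J:\ \max J=i}\hat h(J)\;q\big(A[J]\setminus\{t\}\big)\;\hat F_t\big(A[J]\setminus\{t\}\big). \tag{9}$$
As $h$ is even, only sets with $|J|\ge2$ contribute. For such $J$, the set $A[J]\setminus\{t\}$ begins with a complete copy of $A$. This copy is balanced and lies at distance at least $D-k$ from the remaining elements. By (2), the factor $q(\cdot)$ in (9) is at most $\beta(D-k)$ in absolute value.

Since $|F_t|\le1$, Parseval's identity and the Cauchy–Schwarz inequality bound the sum of (9) over $i$ by
$$\beta(D-k)\sum_{i=1}^r\Big(\sum_{\max J=i}\hat h(J)^2\Big)^{1/2}\le\beta(D-k)\sqrt r\,\|h\|_2\le\frac{|q(B)|\sqrt r}{2\kappa}.$$
Consequently $nR_n(k)\ge m|q(B)|\sqrt r/4-1$, which is of order $n/\sqrt{\log n}$. □

**5. Universal predictors for noise with memory.** We first construct estimators for checks that are not symmetric, and then use them to aggregate Markov rules.

5.1. *Estimation without inversion.* We use the Skolem–Mahler–Lech theorem in the following form ([3], Chapter 2). Let $\mu_1,\dots,\mu_m$ be nonzero complex numbers such that no ratio $\mu_i/\mu_j$, $i\ne j$, is a root of unity. If the polynomials $P_i$ are not all zero, then $\sum_iP_i(g)\mu_i^g$ vanishes for only finitely many integers $g\ge1$.

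LEMMA 3. *Let $A$ be a check that is not symmetric. There exist a spacing $D$ and an odd integer $p$ with the following property. For every $r$ there is a set $I$ of $r$ integers such that*
$$q(A[J])\ne0\qquad\text{for all }J\subset I\text{ with }p\text{ dividing }|J|.$$

PROOF. Write $A=\{a_1<\dots<a_s\}$ and $a=\operatorname{diam}A$. Let $\Delta$ be the diagonal matrix with entries $\chi(\cdot)$, and put
$$H=\Delta M^{a_2-a_1}\Delta\cdots M^{a_s-a_{s-1}}\Delta. \tag{10}$$
If $J$ has $j$ elements with successive gaps $g_1,\dots,g_{j-1}$, then $q(A[J])$ equals
$$q_j(g_1,\dots,g_{j-1})=\pi HM^{g_1D-a}H\cdots M^{g_{j-1}D-a}H\mathbf 1. \tag{11}$$

Choose $D$ so that $D-a$ is at least the number of states, and so that $D$ is a multiple of the order of every root of unity that is a ratio of nonzero eigenvalues of $M$. By the Jordan decomposition, each entry of $M^{gD-a}$, $g\geq1$, has the form $\sum_\mu P_\mu(g)\mu^g$. Here $\mu$ runs over the distinct $D$th powers of the nonzero eigenvalues, and no ratio of two of them is a root of unity. Therefore:

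$(*)$ With the other gaps fixed, $q_j$ as a function of one gap either vanishes identically or has finitely many zeros.

Since $A$ is not symmetric, $q_p\not\equiv0$ for some odd $p$. By (2),
$$q_{j+j'}(\mathbf g,g,\mathbf g')\to q_j(\mathbf g)\,q_{j'}(\mathbf g')\qquad\text{as }g\to\infty.$$
Hence $q_j\not\equiv0$ for every positive multiple $j$ of $p$.

Fix $r$. Call a nonempty set $J$ *extendable* if, for each multiple $j$ of $p$ with $|J|\le j\le r$, one can add $j-|J|$ points to the right of $J$ and obtain a set $J'$ with $q(A[J'])\ne0$. Singletons are extendable, by stationarity.

Suppose that $i_1<\dots<i_m$ have been chosen, $m<r$, with all nonempty subsets extendable. Take such a subset $J$, a multiple $j$ of $p$ with $|J|<j\le r$, and a corresponding $J'$. Vary the gap of $J'$ that follows $\max J$, keeping the other gaps. By $(*)$, the bias remains nonzero for all large values of this gap. There are finitely many pairs $(J,j)$, so for all large $i_{m+1}$ every set $J\cup\{i_{m+1}\}$ is extendable.

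This produces $I=\{i_1,\dots,i_r\}$. Extendability with $j=|J|$ is the assertion. □

DEFINITION 3. Let $A\subset\{-k,\dots,0\}$, $T>k$ and $\Psi\ge1$. An *$(\varepsilon,T,\Psi)$-estimator* for $A$ is a function $\psi$ of $Y_{-T+1}^0$ with $|\psi|\le\Psi$ such that, for some probability vector $\nu$ on $\{0,\dots,T-k-1\}$ and every deterministic input $\mathbf x$,
$$\Big|E\psi(Y_{-T+1}^0)-\sum_s\nu(s)\,x_{A-s}\Big|\le\varepsilon. \tag{12}$$

Such an estimator tracks a moving average of the source parities. It remains an estimator if any of the three parameters is increased.

LEMMA 4. *If a check $A\subset\{-k,\dots,0\}$ is not symmetric, then for every $\varepsilon>0$ it has an $(\varepsilon,T,\Psi)$-estimator for some $T$ and $\Psi$.*

PROOF. Take $D$ and $p$ from Lemma 3. Since $p$ is odd, the Weierstrass theorem applies to the real $p$th root on $[-1,1]$. It gives coefficients $b_0,\dots,b_m$ with
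$$\Big|\sum_{j=0}^mb_jz^{pj}-z\Big|\le\varepsilon/2,\qquad|z|\le1.$$

Take $I$ from Lemma 3 with $|I|=r\ge pm$, translated so that $\max I=0$. For $w\in\{\pm1\}^I$, let $\bar w$ be the mean of the coordinates, and let $\sigma_j(w)$ be the average of $w_J$ over the $j$-element subsets of $I$. Comparing sampling with and without replacement gives $|\sigma_j(w)-\bar w^j|\le j^2/r$.

For large $r$, the function $\varphi=\sum_jb_j\sigma_{pj}$ is therefore uniformly within $\varepsilon$ of $\bar w$. Its Fourier coefficients vanish unless $p$ divides $|J|$. We may thus define
$$\psi(y)=\sum_{J:\ \hat\varphi(J)\ne0}\frac{\hat\varphi(J)}{q(A[J])}\,y_{A[J]}. \tag{13}$$
By (1), $E\psi=\varphi(w)$ with $w_i=x_{A+iD}$. This proves (12), with $\nu$ uniform on $\{-iD:i\in I\}$. □

5.2. *The predictors.* The following bound is obtained by exponential weighting of estimated losses. Its proof is in the Appendix.

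THEOREM 5. *Suppose that every relevant check of order $k$ has an $(\varepsilon,T,\Psi)$-estimator. For every finite $\mathcal F\subset\mathcal M_k$ and every $n\ge T$ there is a predictor $F$ such that, for all inputs and all $f\in\mathcal F$,*
$$\tfrac1nE\big[L_F(n)-L_f(n)\big]\le C\big(\varepsilon+\Psi\sqrt{T/n}\big).$$
*The constant depends only on the noise model, $l$, $k$ and $|\mathcal F|$.*

PROOF OF THEOREM 1. Theorem 3 shows that (a) implies (c).

Assume (b), and let $P$ be ergodic. Since the noise is mixing, $P\times Q$ is ergodic. By (4), Fubini's theorem and the ergodic theorem,
$$\limsup_n\tfrac1nL_F(n)\le E\,\Gamma\big(E[X_0\mid Y_{-k}^{-1}]\big)\qquad\text{a.s.}$$
for every $k$. Letting $k\to\infty$ gives (a).

Assume (c). By uniform continuity of the loss, finite subclasses approximate the losses of $\mathcal M_k$ uniformly. Lemma 4 and Theorem 5 then give
$$\limsup_nR_n(k)\le0\qquad\text{for every }k. \tag{14}$$

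For each $j\ge1$ choose $g_j$ with $\beta(g_j)\le1/j$. Choose a horizon $n_j\ge j(g_j+j)$ and a predictor whose expected per-symbol regret against $\mathcal M_j$ at that horizon is at most $1/j$ for all inputs. A *block of type $j$* consists of $g_j$ idle steps, followed by a fresh run of this predictor. Let $F$ concatenate blocks of types $j(i)\uparrow\infty$, so slowly that the $i$th block has length $\ell_i=O(i^{1/4})$.

Fix an input and $f\in\mathcal M_k$. Let $\xi_i$ be the loss of $F$ minus that of $f$ in block $i$, and let $\mathcal G_i$ be generated by the noise states up to the end of that block. If $j=j(i)\ge k$, then
$$E[\xi_i\mid\mathcal G_{i-1}]\le C\ell_i/j.$$
Indeed, the first $g_j+j$ steps contribute at most $C(g_j+j)$. By (2), the conditioning changes the expectation of the remaining steps by at most $Cn_j\beta(g_j)$.

Since $|\xi_i|\le C\ell_i$ and $\sum_i\ell_i^2/i^2<\infty$, the strong law for martingales gives
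$$\frac1m\sum_{i=1}^m\big(\xi_i-E[\xi_i\mid\mathcal G_{i-1}]\big)\to0\qquad\text{a.s.}$$
The first $m$ blocks have total length at least $m$, and the next has length $o(m)$. Hence $\limsup_nn^{-1}[L_F(n)-L_f(n)]\le0$ almost surely. Approximating $\mathcal M_k$ by finite subclasses gives (4). □

PROOF OF THEOREM 2. Part (c) is contained in Theorem 3. Part (b) follows from Theorem 4 and the proof of (14), which for a given $k$ uses only the relevant checks of order $k$.

In case (a), $y_A/q(A)$ is an estimator with $\varepsilon=0$ and $T=k+1$. The absolute loss is linear in the prediction, so it suffices to compete with the finitely many $\pm1$-valued rules. Theorem 5 gives the upper bound.

For the lower bound, take i.i.d. sources with means $\pm\delta$, where $\delta=1/(4\sqrt n)$. By Pinsker's inequality, their laws on $n$ symbols are within $1/2$ in total variation, and so are their output laws. The gain of any predictor, averaged over the two sources, is then at most $\delta/2$ per step. The correct constant rule gains $\delta$ at each step $t>k$. □

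PROOF OF COROLLARY 1. Translate $A$ so that $\max A=0$. If $A$ is not symmetric, averaging (12) over a stationary source gives $|E\psi-EX_A|\le\varepsilon$. Here $\varepsilon$ is arbitrary and $\psi$ does not depend on the source.

If $A$ is symmetric, the two sources in (7) have the same output law, whether or not $A$ is relevant. They satisfy $EX_A=\pm1/D$. □

5.3. *Twofold universality.* Under absolute loss, a single predictor serves all BSCs with crossover probability below $1/2$ [13, 14]. The probing sources show that, among invertible channels with memory, an additional BSC is the only uncertainty that can be tolerated.

THEOREM 6. *Let $Q$ and $Q'$ satisfy Assumption 1, with all checks biased. For the absolute loss, one predictor is universal for both if and only if one noise is, in law, the other multiplied by independent i.i.d. signs with mean $\rho\in(0,1]$. If $\Gamma$ is strictly concave, the condition is $Q=Q'$.*

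PROOF. Let $\mathbf N\sim Q$, $\mathbf N'\sim Q'$ and a probing source $\mathbf Z$ be independent. The sequence $Y_t=Z_tN_tN_t'$ is the output of the ergodic source $\{Z_tN_t'\}$ under $Q$, and of the ergodic source $\{Z_tN_t\}$ under $Q'$. Apply Lemma 2 to the product chain. The factors $E[V_0'V_B]$ in (6) are, respectively,
$$\mu(B)=q'(B\cup\{0\})\,q(B),\qquad\mu'(B)=q(B\cup\{0\})\,q'(B).$$

Suppose that for some $k$ these nonzero vectors are not positive multiples of each other. Then $\varphi$ can be chosen so that $\sum\hat\varphi\mu>0>\sum\hat\varphi\mu'$. The event $\{\Theta=0,\ Y_{-k}=\dots=Y_{-1}=1\}$ has positive probability. For large $D$, the two conditional means therefore have strictly opposite signs with positive probability, and Lemma 1 excludes a common universal predictor.

A common universal predictor thus forces $\mu=\rho\mu'$, with $\rho=q'(\{0\})/q(\{0\})>0$. Induction on $|A|$ gives $q'(A)=\rho^{|A|}q(A)$. After exchanging $Q$ and $Q'$ if necessary, $\rho\le1$, and this is the stated relation. If $\rho\ne1$, the choice $k=0$, $\varphi=1$ and large $D$ gives different conditional means. Lemma 1 excludes this when $\Gamma$ is strictly concave.

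Conversely, Theorem 1 gives a predictor $F$ satisfying (4) for $Q$. Let the loss be absolute and $N_t'=N_tV_t$, with i.i.d. signs $V_t$ of mean $\rho$. Then (4) holds with $\{x_tV_t\}$ as the clean sequence. For every predictor $G$, the strong law for martingales gives
$$\sum_{t\le n}G_tx_tV_t=\rho\sum_{t\le n}G_tx_t+o(n)\qquad\text{a.s.}$$
Applying this to $F$ and to the $\pm1$-valued Markov rules yields (4) for $\mathbf x$ under $Q'$. □

5.4. *Remark.* Suppose that the target at time $t$ is $x_{t-h}$, for a fixed $h\ge1$. This is filtering for $h=1$ and fixed-lag smoothing for $h>1$. Theorem 5 and the concatenation argument apply with $k\ge h$ and with the symmetric difference $B\triangle\{-h\}$ in place of $B\cup\{0\}$; the empty set is estimated by $\psi=1$. Thus (4) is attainable in these problems as well whenever no check is symmetric.

**6. The boundary of universality.** We now show that neither assertion of Theorem 2(b) can be improved, and that the condition of Theorem 1 cannot be replaced by a finite test.

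6.1. *A Markov noise with logarithmic regret.* The following noise is the second example of the Introduction.

THEOREM 7. *Let $\mathbf N$ be the Markov chain that moves from $1$ to $-1$ with probability $1/3$, and from $-1$ to $1$ with probability $1$. All its block matrices of length at least 2 are singular, and yet a universal predictor exists. For the absolute loss, every $k\ge1$ and all large $n$,*
$$\frac c{\sqrt{\log n}}\le R_n(k)\le\frac C{\sqrt{\log n}}.$$

PROOF. We have $q(\{-1\})=1/2$ and $q(\{-1,0\})=0$. This gives the singularity and, by Theorem 4, the lower bound.

In the basis $1,\ 2N-1$ of functions of the state,
$$\Delta=\frac12\begin{pmatrix}1&3\\1&-1\end{pmatrix},\qquad M=\begin{pmatrix}1&0\\0&-1/3\end{pmatrix},$$
and $q(A)$ is the entry $H_{11}$ of the matrix (10). Modulo 3, the integer matrices $2\Delta$ and $-3M$ are lower triangular with $(2,2)$ entry $\pm1$. Hence $H_{22}\neq0$ for every check.

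Let $A$ be balanced. Then $H_{11}=0$ and, since $H$ is invertible, $H_{12}H_{21}\ne0$. For $|J|=j\ge2$, expand (11) as a sum over index paths from 1 to 1, and write $d_i=g_iD-a$. The path whose intermediate indices are all 2 contributes
$$H_{12}H_{22}^{\,j-2}H_{21}\prod_i(-1/3)^{d_i}\ne0.$$
A path with two consecutive 1's contributes zero. Every other path contributes the displayed term multiplied by one or more factors
$$H_{12}H_{21}H_{22}^{-2}\,(-3)^{d_i}.$$
For all large $D$ these factors have positive 3-adic valuation, so the sum cannot vanish. Thus $q(A[J])\ne0$ for all $|J|\ge2$. No check is symmetric, and Theorem 1 gives a universal predictor.

For the upper bound, let $A$ be balanced and relevant of order $k$, and fix such a $D>k$. For odd $r$ and $I=\{-r+1,\dots,0\}$, put
$$\varphi(w)=\bar w-\frac{\operatorname{sgn}\bar w}{b_r},\qquad b_r=E\Big|\sum_{i\in I}w_i\Big|,$$
where the expectation is under the uniform measure. Hölder's inequality and the fourth moment bound give $b_r\ge\sqrt{r/3}$.

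The function $\varphi$ is odd, and its singleton coefficients are $1/r-1/r=0$. Hence (13) is well defined. It is an estimator with $\varepsilon=\sqrt{3/r}$ and $T=rD$.

The probabilities of noise words of length $T$ are integer multiples of $3^{-T}/4$. The denominators in (13) are therefore at least this large in absolute value, and we may take $\Psi=e^{Cr}$. Apply Theorem 5 with $r$ close to a small multiple of $\log n$. □

6.2. *Slow rates and undecidability.* We need noise processes with prescribed biases. The following embedding into stochastic matrices is a variant of a device of Turakainen [10]. Let $\mathbf e$ be the first basis vector of $\mathbb R^d$.

LEMMA 5. *Let $G_0,G_1$ be real $d\times d$ matrices with $G_0\mathbf e=0$. For all small $\delta>0$ there is a noise satisfying Assumption 1 with*
$$q(A)=\lim_{n\to\infty}\mathbf e^\top K_{-n}\cdots K_n\mathbf e,\qquad K_t=\begin{cases}\delta G_1,&t\in A,\\ \mathbf e\mathbf e^\top+\delta G_0,&t\notin A.\end{cases} \tag{15}$$
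*If $G_0,G_1$ are rational, a rational model of such a noise can be computed from them.*

PROOF. Let $V$ be a rational matrix whose first column is $\mathbf 1$ and whose other columns form a basis of the vectors with zero sum. Then $V\mathbf e=\mathbf 1$ and $\mathbf e^\top V^{-1}=\mathbf 1^\top/d$. For small $\delta$, the matrices
$$M_\pm=\tfrac12V\big(\mathbf e\mathbf e^\top+\delta G_0\pm\delta G_1\big)V^{-1}$$
have positive entries, and their sum is stochastic.

Let the state be a pair consisting of an index and a sign, with the sign as the noise symbol. From index $i$, move to $(j,\pm1)$ with probability $M_\pm(i,j)$. The product in (15) is $EN_A$ for this chain started with a uniform index at time $-n-1$. It converges to the stationary value. □

THEOREM 8. *For every positive sequence $\varepsilon_n\to0$ there is a noise satisfying Assumption 1 that admits a universal predictor and for which, under absolute loss, $R_n(0)>\varepsilon_n$ infinitely often.*

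PROOF. Write $\mathbb R^4=\mathbb R\mathbf e\oplus\mathbb C\oplus\mathbb R\mathbf e'$. For $\omega\in[0,1]$ and $z\in\mathbb C$, define
$$G_0\mathbf e=0,\qquad G_0z=e^{i\pi\omega}z,\qquad G_0\mathbf e'=\mathbf e',$$
$$G_1\mathbf e=e^{i\pi\omega},\qquad G_1z=(\operatorname{Im}z)\,\mathbf e',\qquad G_1\mathbf e'=\mathbf e.$$
Lemma 5, with one $\delta$ for all $\omega$, gives noise laws $Q_\omega$ that depend continuously on $\omega$.

Evaluate (15) from right to left for $A=\{a_1<a_2<\cdots\}$. We find that $q(A)=0$ unless 3 divides $|A|$. In that case $q(A)$ is a positive multiple of
$$\prod_j\sin\big(\pi\omega(a_{3j}-a_{3j-1})\big).$$
For irrational $\omega$, three copies of any check form a biased set, so no check is symmetric. For rational $\omega$, the relevant check $\{0\}$ is symmetric, with any spacing $D$ for which $D\omega$ is an integer.

For fixed $n$, $R_n(0)$ is continuous in $\omega$. The sets
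$$O_m=\{\omega:R_n(0)>\varepsilon_n\text{ for some }n\ge m\}$$
are therefore open. By Theorem 2(c) they contain the rationals. By Baire's theorem their intersection contains an irrational number, and the corresponding noise has both properties. □

THEOREM 9. *No algorithm decides, given a rational model $(M,\chi)$ satisfying Assumption 1, whether a universal predictor exists.*

PROOF. Let $(\sigma_i,\tau_i)$, $1\le i\le m$, be pairs of nonempty words over the digits $\{1,2\}$. It is undecidable whether $\sigma_{i_1}\cdots\sigma_{i_j}=\tau_{i_1}\cdots\tau_{i_j}$ for some nonempty sequence of indices [9].

We use the standard matrix encoding of this problem (cf. [8]). Let $[\sigma]$ be the value of $\sigma$ in base 3, and put
$$U_i=\begin{pmatrix}3^{|\sigma_i|}&0&0&0\\0&3^{|\tau_i|}&0&0\\ [\sigma_i]&[\tau_i]&1&0\\0&0&0&0\end{pmatrix},\qquad\mathbf a=(0,0,1,1),\qquad\mathbf b=(1,-1,0,1)^\top.$$
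The number $\mathbf aU_{i_1}\cdots U_{i_j}\mathbf b$ equals 1 for $j=0$. For $j\ge1$ it equals $[\sigma_{i_1}\cdots\sigma_{i_j}]-[\tau_{i_1}\cdots\tau_{i_j}]$. It therefore vanishes exactly at the solutions.

Apply Lemma 5 on the direct sum of $\mathbb R\mathbf e$ and $m$ copies of $\mathbb R^4$, with the following maps.

- $G_1$ sends $\mathbf e$ to $\mathbf b$ in copy 1, and sends $z$ in copy $i$ to $U_iz$ in copy 1.
- $G_0$ annihilates $\mathbf e$, moves copy $i$ to copy $i+1$ for $i<m$, and sends $z$ in copy $m$ to $(\mathbf az)\mathbf e$.

Split a check into clusters at the gaps larger than $m$. By (15), its bias is a positive multiple of the product, over the clusters, of $\mathbf aU_{i_1}\cdots U_{i_j}\mathbf b$, where $i_1,\dots,i_j$ are the successive gaps in the cluster.

If there is no solution, every check is biased, and a universal predictor exists. Otherwise, take a shortest solution, and let $A$ be the cluster with these gaps and $\max A=0$. Deleting $0$ leaves a biased set, so $A$ is relevant. Every nonempty union of well-separated copies of $A$ is balanced, so $A$ is symmetric. By Theorem 1, no universal predictor exists. □

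Two questions are left open: the exact order of $R_n(k)$ for each noise in case (b) of Theorem 2, and an explicit criterion for finite-state channels that are not additive, where (1) is unavailable.

## APPENDIX

PROOF OF THEOREM 5. For $B\subset\{-k,\dots,-1\}$, write $A=B\cup\{0\}$, and let $c_B(f)$ be the Fourier coefficient of $v\circ f$ at $B$. These coefficients are bounded by $\max|v|$. For $T<t\le n$, the loss of $f$ is
$$l_t(f)=u\big(f(Y_{t-k}^{t-1})\big)+\sum_Bc_B(f)\,x_{A+t}N_{B+t}.$$
Let $\psi_A$ be the given estimators, with probability vectors $\nu_A$. Define the observable quantity
$$\tilde l_t(f)=u\big(f(Y_{t-k}^{t-1})\big)+\sum_{B:\ q(B)\ne0}c_B(f)\,q(B)\,\psi_A(Y_{t-T+1}^t).$$
It satisfies $|\tilde l_t(f)|\le C\Psi$.

Put $\eta=1/(\Psi\sqrt{nT})$, and let $w_t$ be the probability vector on $\mathcal F$ proportional to $\exp\{-\eta\sum_{T<s<t}\tilde l_s(f)\}$. The predictor outputs $0$ for $t\le T$, and $\sum_fw_t(f)f(Y_{t-k}^{t-1})$ afterwards. The first $T$ steps contribute at most $CT$ to the regret. At later times, convexity bounds the loss by $\langle w_t,l_t\rangle$. All sums over $t$ below run over $T<t\le n$.

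The standard bound for exponential weights ([2], Theorem 2.2, rescaled) gives, for every realization and every $f\in\mathcal F$,
$$\sum_t\langle w_t,\tilde l_t\rangle-\sum_t\tilde l_t(f)\le\frac{\log|\mathcal F|}\eta+C\eta n\Psi^2\le C\Psi\sqrt{nT}. \tag{A.1}$$
Moreover, $w_{T+1}$ is deterministic, $w_t$ is a function of $S_{-\infty}^{t-1}$ and, since $\eta\Psi\le1$,
$$\|w_{t+1}-w_t\|_1\le C\eta\Psi. \tag{A.2}$$

Let $\xi_t=\tilde l_t-l_t$. We claim that every sequence of probability vectors with these three properties satisfies
$$\Big|\sum_tE\langle w_t,\xi_t\rangle\Big|\le C\big(n\varepsilon+\Psi\sqrt{nT}\big). \tag{A.3}$$
The theorem follows from (A.1) by applying (A.3) to the actual weights and to the constant point mass at $f$.

Consider first the centered part of $\xi_t$. It is a function of $S_{t-T+1}^t$ and is bounded by $C\Psi$. Write $w_t=w_{T+1}+\sum_{T<s<t}(w_{s+1}-w_s)$. The increment with index $s$ is a function of $S_{-\infty}^s$. Using (A.2) for all increments, and (2) for those with $s\le t-T$, we get
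$$\big|E\langle w_t,\xi_t-E\xi_t\rangle\big|\le C\eta\Psi^2\Big(T+\sum_{g\ge1}\beta(g)\Big)\le C\eta\Psi^2T.$$
The sum over $t$ is at most $C\Psi\sqrt{nT}$.

Consider next the mean. By (12), $E\xi_t(f)$ is within $C\varepsilon$ of
$$\sum_{B:\ q(B)\ne0}c_B(f)\,q(B)\sum_s\nu_A(s)\,\big(x_{A+t-s}-x_{A+t}\big).$$
The numbers $b_t=E\langle w_t,c_B\rangle$ are bounded, and their increments are at most $C\eta\Psi$. Shifting the index of summation gives, for $0\le s<T$,
$$\Big|\sum_tb_t\big(x_{A+t-s}-x_{A+t}\big)\Big|\le CT+CnT\eta\Psi\le C\sqrt{nT}.$$
Adding the two parts proves (A.3). □
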